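\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[noadjust]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Performance Theorem for\\ Periodic Learning Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the performance theorem of Scianca, Rosolia and Borrelli for learning model predictive control of periodic tasks. The setting is a periodic linear system with convex constraints and a convex stage cost that is strictly convex in the input. Once the closed loop and the most recent stored data repeat exactly, with nonnegative cost per period, the optimal value of the controller equals that cost and the prediction equals the closed loop. The proof rests on one identity: the objective is an average of costs over windows of whole periods. Recursive feasibility and non-increasing cost are proved along the way. The conditions on the stored data and on the sign of the cost are implicit in the original proof, and we show that neither can be dropped.
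\end{abstract}

\section{Introduction}

A machine that runs the same cycle many times leaves a record, which a controller can use to improve later cycles. Iterative learning control does so for tasks restarted from a fixed state~\cite{bristow}, and repetitive control for tasks that never stop~\cite{hillerstrom}. In their classical forms both track a given reference.

Economic Model Predictive Control (MPC) optimizes the operating cost directly; see~\cite{kohler} for an overview and~\cite{mair} for recent results on periodic operation. The schemes nearest to our point of view are those of~\cite{houska,wang}, which minimize the cost of a closed orbit through the current state.

Learning MPC (LMPC) builds its terminal set and terminal cost from recorded data. It was introduced for restarted tasks in~\cite{lmpc,lmpclinear} and developed further in that setting in~\cite{optimality,shi}. Scianca, Rosolia and Borrelli~\cite{srb} adapted it to periodic tasks in continuous operation. They prove recursive feasibility and non-increasing cost, and then their main result~\cite[Theorem~3]{srb}: for linear systems with strictly convex stage cost, the optimal value at convergence is the closed-loop cost of one period. Their proof, the only one we know, has two parts. The first studies how much the terminal cost grows over a cycle, and at which points it does not grow, in order to place the terminal state on the periodic orbit. The second compares consecutive predictions using these endpoints.

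In this work we attach the prediction to the recorded past. The objective then becomes a weighted average of the costs of the last $1,2,3,\dots$ periods of a single trajectory. This gives two simplifications. First, the return-cost calculation behind non-increasing cost is replaced by one line, in which the windows slide by a step. Second, the terminal state never has to be located. We keep the weights $\lambda_j$ of one optimal solution fixed until all its windows have left the transient. The optimal value can then be read off as $\sum_j\lambda_j\,jJ^*$, where $J^*$ is the cost of a period.

Several ingredients are borrowed. Extending the previous solution by one step is standard in MPC~\cite{mayne}, and the extension by a convex combination of stored inputs comes from~\cite{lmpclinear,srb}. From~\cite{srb} we also keep a weak form of the comparison between problems one period apart, and the use of uniqueness to show that predictions are executed; see also~\cite[Lemma~1]{optimality}. Everything we use is proved below.

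Two conditions that the proof in~\cite{srb} relies on are not written in its statement. The cost per period must not be negative, and at the time of convergence the periodic orbit must already be present in the safe set. We state both, because the assertion is false without either of them (Section~\ref{sec:examples}). Our proof also covers $J^*=0$, and it needs strict convexity only in the input.

\section{Problem definition}

The system and its constraints are
\begin{equation}\label{eq:system}
x_{t+1}=f_t(x_t,u_t),\qquad x_t\in\mathcal X_t,\quad u_t\in\mathcal U_t,
\end{equation}
with $\mathcal X_t\subseteq\mathbb R^n$ and $\mathcal U_t\subseteq\mathbb R^d$. Step $t$ incurs a real cost $h_t(x_t,u_t)$. A trajectory is \emph{admissible} if it satisfies~\eqref{eq:system}. The system is linear time-varying (LTV) if $f_t(x,u)=A_tx+B_tu$. By \emph{weights} we mean finitely many nonnegative numbers with sum one.

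\begin{assumption}\label{as:convex}
The data $f_t$, $\mathcal X_t$, $\mathcal U_t$, $h_t$ have period $P$ in $t$. The sets $\mathcal X_t$, $\mathcal U_t$ and the functions $h_t$ are convex.
\end{assumption}

\section{Controller Design}

We recall the controller of~\cite{srb} and then rewrite its objective. The horizon $N$ is taken there to be much shorter than the period; we need only $1\le N\le P$. Given the current time $t$, we write
\[
T=t+N,\qquad M=\lfloor T/P\rfloor,
\]
and sums over $j$ run from $1$ to $M$.\footnote{The proofs are unchanged with the convention $M=\lfloor t/P\rfloor$.}

\subsection{Safe Set}

The \emph{stored states} at time $t$ are $x_{T-P},\dots,x_{T-MP}$, and the safe set is their convex hull. The controller starts at $t=P$, after a first cycle supplied by the user.

\begin{assumption}\label{as:initial}
The states $x_0,\dots,x_P$ and inputs $u_0,\dots,u_{P-1}$ form an admissible trajectory with $x_P=x_0$.
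\end{assumption}

\subsection{$Q$-function}

The return-cost of the sample recorded at time $i\le t$ is
\[
J_t(i)=\sum_{k=i}^{t-1}h_k(x_k,u_k).
\]
The terminal cost, or $Q$-function, at a point $x$ of the safe set is the minimum of $\sum_j\lambda_jJ_t(T-jP)$ over all weights with $\sum_j\lambda_jx_{T-jP}=x$.

\subsection{LMPC Formulation}

Denote predicted states by $y_k$ and predicted inputs by $v_k$. With the weights $\lambda$ among the decision variables, the problem solved at time $t\ge P$ is
\begin{equation}\label{eq:lmpc}
\begin{aligned}
V_t=\min_{y,v,\lambda}\ &\sum_{k=t}^{T-1}h_k(y_k,v_k)+\sum_j\lambda_jJ_t(T-jP)\\
\text{s.t. }\ &y_{k+1}=f_k(y_k,v_k),\quad t\le k<T,\\
&y_k\in\mathcal X_k,\ v_k\in\mathcal U_k,\quad t\le k<T,\\
&y_t=x_t,\quad y_T=\sum_j\lambda_jx_{T-jP}.
\end{aligned}
\end{equation}
The value $V_t$ is called $J^{\rm LMPC}_{t\to t+N}(x_t)$ in~\cite{srb}. The controller selects a minimizer and applies $u_t=v_t$. As in~\cite{srb}, this presupposes that the minimum is attained whenever the problem is feasible.

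Now put the recorded data in front of the prediction. A \emph{plan at time $t$} is an admissible trajectory $y_0,\dots,y_T$, $v_0,\dots,v_{T-1}$, with $y_k=x_k$ for $k\le t$ and $v_k=u_k$ for $k<t$, together with weights such that
\begin{equation}\label{eq:terminal}
y_T=\sum_j\lambda_jy_{T-jP}.
\end{equation}
When the recorded data are admissible, the plans are exactly the feasible points of~\eqref{eq:lmpc}; the condition $y_T\in\mathcal X_T$ follows from~\eqref{eq:terminal} by convexity. Each return-cost ends where the predicted cost begins, and the weights sum to one. The cost of a plan is therefore
\begin{equation}\label{eq:window}
\boxed{\ \sum_j\lambda_j\sum_{k=T-jP}^{T-1}h_k(y_k,v_k).\ }
\end{equation}
The inner sum runs over the last $j$ periods of the plan, which we call its $j$th \emph{window}.

\section{Properties}

The next two assumptions describe the nonlinear systems treated in~\cite{srb}. Every LTV system satisfies both, with $\gamma=\lambda$.

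\begin{assumption}\label{as:dynamics}
Given $t$, weights $\lambda_j$, and pairs $(\xi_j,\nu_j)\in\mathcal X_t\times\mathcal U_t$ with $f_t(\xi_j,\nu_j)\in\mathcal X_{t+1}$, there are weights $\gamma_j$ such that
\[
f_t\Big(\sum_j\lambda_j\xi_j,\sum_j\gamma_j\nu_j\Big)=\sum_j\lambda_jf_t(\xi_j,\nu_j).
\]
\end{assumption}

\begin{assumption}\label{as:cost}
Either the system is LTV, or every $h_t$ is a function of the state alone.
\end{assumption}

\subsection{Recursive feasibility}

\begin{lemma}[Extension]\label{lem:extension}
Under Assumptions~\ref{as:convex} and~\ref{as:dynamics}, a plan at time $t$ with $v_t=u_t$ extends by one step to a plan at time $t+1$ with the same weights. If Assumption~\ref{as:cost} also holds, the extension costs no more than the original plan.
\end{lemma}

\begin{proof}
Apply Assumption~\ref{as:dynamics} to the pairs $(y_{T-jP},v_{T-jP})$, taking $\gamma=\lambda$ in the LTV case, and append the input $v_T=\sum_j\gamma_jv_{T-jP}\in\mathcal U_T$. The next state is
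\[
y_{T+1}=f_T(y_T,v_T)=\sum_j\lambda_jy_{T+1-jP}\in\mathcal X_{T+1}.
\]
Since $v_t=u_t$, this is a plan at time $t+1$; if $M$ increases, the new weight is set to zero. Each window in~\eqref{eq:window} gains the new term and loses its oldest one, so the cost changes by
\[
h_T(y_T,v_T)-\sum_j\lambda_jh_T(y_{T-jP},v_{T-jP}).
\]
If $\gamma=\lambda$, or if $h_T$ ignores the input, this is at most zero by~\eqref{eq:terminal} and convexity.
\end{proof}

\begin{theorem}[Recursive feasibility]\label{th:feasible}
Under Assumptions~\ref{as:convex}--\ref{as:dynamics}, Problem~\eqref{eq:lmpc} is feasible for every $t\ge P$, and the closed loop is admissible.
\end{theorem}

\begin{proof}
It suffices to find a plan at every $t\ge P$. At $t=P$, repeat the first $N$ steps of the initial cycle and take $\lambda_1=1$. If a plan exists at time $t$, then Lemma~\ref{lem:extension} extends the one selected by the controller to time $t+1$.
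\end{proof}

\subsection{Non-increasing cost}

\begin{theorem}[Non-increasing cost]\label{th:monotone}
Under Assumptions~\ref{as:convex}--\ref{as:cost}, $V_{t+1}\le V_t$ for every $t\ge P$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:extension}, the plan selected at time $t$ extends to a plan at time $t+1$ of cost at most $V_t$.
\end{proof}

These two statements contain Theorems~1 and~2 and Corollary~1 of~\cite{srb}.

\subsection{Performance at convergence}

We say that the LMPC has \emph{converged at time $c\ge P$} if the closed loop is periodic from the newest stored state of that time onward:
\begin{equation}\label{eq:converged}
(x_{k+P},u_{k+P})=(x_k,u_k)\qquad\forall k\ge c+N-P.
\end{equation}
Any $P$ consecutive steps in this range have the same total cost, which we denote by $J^*$.

\begin{theorem}[Performance, LTV systems]\label{th:main}
Let the system be LTV, let Assumptions~\ref{as:convex} and~\ref{as:initial} hold, and let $h_t(x,\cdot)$ be strictly convex for all $t$ and $x$. Suppose that the LMPC has converged at time $c$, with $J^*\ge0$. Then for every $t\ge c$ the optimal prediction coincides with the closed loop, and
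\[
V_t=\sum_{k=t}^{t+P-1}h_k(x_k,u_k)=J^*.
\]
\end{theorem}

\begin{proof}
Let $t\ge c$. The problems at times $t$ and $t+P$ differ only in their stored states and return-costs. In the later one, every old sample costs $J^*\ge0$ more, and the one new sample is a duplicate: $x_T=x_{T-P}$ and $J_{t+P}(T)=J_t(T-P)$. Hence $V_{t+P}\ge V_t$, and by Theorem~\ref{th:monotone} the value is constant from time $c$ on.

At any time $s\ge P$, every optimal plan has $v_s=u_s$. Otherwise its midpoint with the selected plan would be feasible for the convex problem~\eqref{eq:lmpc} and strictly cheaper. So Lemma~\ref{lem:extension} applies to any optimal plan at time $t$, and its extension is again optimal because the value is constant. Repeating this gives optimal plans at all times $s\ge t$, with the same weights $\lambda_1,\dots,\lambda_M$. Each extends the previous one, and the plan at time $s$ agrees with the closed loop up to $s$. Thus all of them are initial segments of the closed loop.

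For large $s$, the first $M$ windows lie in the periodic range~\eqref{eq:converged}, so~\eqref{eq:window} gives
\[
V_t=V_s=\sum_{j=1}^M\lambda_j\,jJ^*\ge J^*.
\]
Conversely, the closed loop up to time $T$, with $\lambda_1=1$, is a plan at time $t$ of cost $J^*$. Hence $V_t=J^*$.
\end{proof}

\begin{remark}\label{rem:reading}
Theorem~\ref{th:main} is~\cite[Theorem~3]{srb} with its hypotheses made explicit. The proof there uses that, from time $c$ on, the point of the orbit at the end of the horizon is already stored and re-enters the safe set at an unchanged cost. Condition~\eqref{eq:converged} expresses this. That proof also needs the $Q$-function to grow strictly off the orbit, which requires $J^*>0$. Our condition $J^*\ge0$ is automatic for nonnegative stage costs.

A closed loop that is periodic from some time $a$ satisfies~\eqref{eq:converged} with $c=\max\{P,a+P-N\}$. If $a\ge P$, it is enough that the states be periodic. Indeed, for $k\ge P$, optimality makes $u_k$ the unique minimizer of $h_k(x_k,\cdot)$ over the convex set $\{u\in\mathcal U_k:f_k(x_k,u)=x_{k+1}\}$, so the inputs repeat as well.
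\end{remark}

\begin{remark}
Strict convexity in the input is weaker than the joint strict convexity assumed in~\cite{srb}. The stage costs of the three linear simulations there have the former property but not the latter. Moreover, apart from Lemma~\ref{lem:extension} and its consequences, linearity and strict convexity entered only in the midpoint argument. The conclusion therefore holds for nonlinear systems under Assumptions~\ref{as:convex}--\ref{as:cost}, \eqref{eq:converged} and $J^*\ge0$, provided the optimal first input is unique at each time $s\ge c$.
\end{remark}

\section{Examples}\label{sec:examples}

Three examples show that the conditions on the sign, on the time of convergence and on strict convexity cannot be omitted from Theorem~\ref{th:main}. All use the unconstrained scalar system $x_{t+1}=u_t$.

\subsection{Negative cost per period}

Take $h(x,u)=x^2+u^2-1$ and the zero initial cycle. The closed loop stays at zero, so $J^*=-P$, whereas $V_t=-MP\to-\infty$.

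The same failure occurs for every converged closed loop with $J^*<0$. For each $j$ and all large $t$, the closed loop with $\lambda_j=1$ is a plan of cost $jJ^*$, and hence $V_t\to-\infty$.

\subsection{Orbit reached but not yet stored}

Take $h(x,u)=x^2+u^2+1$ and $2\le N\le P-2$, and let all states and inputs of the initial cycle equal $1$. The input $v_t$ affects~\eqref{eq:lmpc} only through $v_t^2+y_{t+1}^2=2v_t^2$, so $u_t=0$ for $t\ge P$. The closed loop is thus zero from time $a=P+1$ on, and $J^*=P$. Theorem~\ref{th:main} gives $V_t=P$ for $t\ge a+P-N$.

For $a\le t<a+P-N$, however, every stored state equals $1$. This forces $v_{T-1}=1$, and~\eqref{eq:window} gives $V_t\ge P+1$. The time $c$ in Remark~\ref{rem:reading} therefore cannot be lowered in general.

\subsection{Non-unique optimal input}

Take $h(x,u)=|x+u-1|$, $N=3\le P$, and the zero initial cycle. While the recorded data are zero, the feasible input sequences are $(p,q,0)$ with $p,q\in\mathbb R$, and the terminal cost is $P-3$. The predicted cost is
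\[
|p-1|+|p+q-1|+|q-1|\ge1,
\]
with equality at $(p,q)=(0,1)$. The controller may thus apply $u_t=0$ forever, always postponing its planned saving. In that case $V_t=P-2$, while $J^*=P$.

\section{Conclusions}

The objective of periodic LMPC is an average over windows of whole periods. Sliding the windows by one step gives recursive feasibility and non-increasing cost under the assumptions of~\cite{srb}. Sliding them past the transient gives the equality of open-loop and closed-loop cost, for LTV systems with stage cost strictly convex in the input, after exact convergence to an orbit of nonnegative cost. As in~\cite{srb}, convergence is a hypothesis, and no claim is made that the limiting orbit is optimal.

\end{document}
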